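# Support Vectors of Laplace and Matérn Kernels: the High-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the fraction of nonzero coefficients in the representer theorem for the hinge loss and a Matérn kernel, when first the sample size $n$ and then the dimension $d$ tend to infinity. The answer is given by two equations for a clipped Gaussian variable. We assume a bounded input density, almost everywhere continuity of the density and of the class probabilities, Sobolev order $s=O(d)$, and $n^{-2s/d}\ll\lambda_n\ll1$. The noise level must stay away from $1/2$ and be at least a constant multiple of $1-d/(2s)$. For the Laplace kernel, noise of level $1/(\pi d)$ already makes half of the sample support vectors in this limit, and any fixed level in $(0,1/2)$ makes almost all of it so.

## 1. Definitions

Let $X\subset\mathbb R^d$ be compact, $d\ge2$, and let $\rho$ be a probability measure on $X\times\{-1,1\}$ with marginal $\nu$. Denote by $\eta(\mathbf x)$ the conditional probability of the label $1$. The *noise level* is $q=\min(\eta,1-\eta)$, so that the Bayes risk is $\int q\,d\nu$. We write $t_-=\max(-t,0)$ and $[t]_T=\min(\max(t,0),T)$.

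The Matérn kernel $K$ of order $s>d/2$ is the translation invariant kernel with Fourier transform $(1+|\xi|^2)^{-s}$, and $\mathcal H$ is its reproducing kernel Hilbert space. For $s=(d+1)/2$ it is a multiple of the Laplace kernel $e^{-|\mathbf x-\mathbf x'|}$. We put
$$\vartheta=1-\frac d{2s}\in(0,1).$$

Given $n$ independent examples, let $f_n$ solve
$$\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n(y_if(\mathbf x_i)-1)_-+\lambda_n\|f\|^2_{\mathcal H}\Big\}.$$
The quantitative representer theorem (De Vito et al., 2003), applied to the empirical measure, gives
$$f_n=\frac1{2\lambda_nn}\sum_i\alpha_iy_iK_{\mathbf x_i},\qquad\alpha_i\in[0,1],\tag{1}$$
with $\alpha_i=1$ if $y_if_n(\mathbf x_i)<1$ and $\alpha_i=0$ if $y_if_n(\mathbf x_i)>1$. An example is a *support vector* if $\alpha_i>0$. On the margin the subgradient of the loss is a whole interval, so (1) does not say how many coefficients vanish. This is the question we address.

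For $0<q<1/2$, let $U\sim N(\mu,\sigma^2)$ solve
$$(1-q)\,E[U]_1=q,\qquad(1-q)\,\sigma^2P(0<U<1)=\vartheta\,\big(q+(1-q)E[U]_1^2\big).\tag{2}$$
The solution exists and is unique by Lemma 8. Define
$$\Psi(q,\vartheta)=q+(1-q)P(U>0).$$

**Theorem 1** *For every $c>0$ there are numbers $\varepsilon_d\to0$ with the following property. Assume that the problem is regular in the sense of Definition 3 and that $\vartheta\le1-c$. Let $\mathrm{SV}_n$ be the number of support vectors in*
$$X_c=\{\mathbf x:\ c\vartheta\le q(\mathbf x)\le\tfrac12-c\}.$$
*Then*
$$\limsup_{n\to\infty}E\Big|\frac{\mathrm{SV}_n}n-\int_{X_c}\Psi(q(\mathbf x),\vartheta)\,d\nu(\mathbf x)\Big|\le\varepsilon_d.$$

**Corollary 2** *For each $d$, consider a regular problem with the Laplace kernel and a constant noise level $q_d$, with $\sup q_d<1/2$. Let $n\to\infty$ and then $d\to\infty$.*

1. *If $dq_d\to\infty$, the fraction of support vectors tends to $1$.*
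2. *If $dq_d\to\kappa\in(0,\infty)$, it tends to $\Phi(t)$, where $\Phi$ is the standard normal distribution function and*
$$\big(t\Phi(t)+\Phi'(t)\big)^2=\kappa\,\Phi(t).$$

In the second case the Bayes risk tends to zero, yet the limit is $1/2$ for $\kappa=1/\pi$ and about $0.77$ for $\kappa=1$.

The closest earlier results are due to Steinwart (2003, 2004). He proved linear lower bounds on the number of support vectors and showed that for the Gaussian kernel, under suitable conditions, their fraction tends to twice the Bayes risk. Bartlett and Tewari (2007) extended this to other losses. By (2), $\Psi(q,\vartheta)>2q$, and by Corollary 2 the ratio can be of order $d$.

All examples are known to become support vectors when the effective dimension exceeds the sample size (Hsu et al., 2020). Our limit is the opposite one. Paccolat et al. (2020) give heuristic scaling laws for the Laplace kernel without noise. Equations like (2) arise in statistical mechanics and in Gaussian feature models (Dietrich et al., 1999; Cui et al., 2022), and universality results are known when the number of features is proportional to $n$ (Montanari and Saeed, 2022). Here no assumption is made on the features: Gaussian behaviour is proved for the actual kernel.

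Section 2 states the assumptions, Section 3 collects the probabilistic tools, Section 4 explains the idea, and Section 5 contains the proof.

## 2. Hypothesis

**Definition 3** *The problem is regular if*

1. *$\nu$ has a bounded density $p$ on $\mathbb R^d$;*
2. *$p$ and $\eta$ are continuous at $\nu$-almost every point;*
3. *$\lambda_n\to0$ and $\lambda_nn^{2s/d}\to\infty$.*

Conditions 1) and 2) make the sample look like a homogeneous Poisson process near a typical point. They allow $\eta$ to jump across the decision boundary. Condition 3) is weaker than the familiar requirement $\lambda_n\to0$, $n\lambda_n\to\infty$. Within this range the limit does not depend on $\lambda_n$. By rescaling $X$, it does not depend on a fixed bandwidth either.

**Remark 4** *We obtain no rate for $\varepsilon_d$. We do not treat noise-free regions, noise levels $q\ll\vartheta$, or orders with $s/d\to\infty$.*

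## 3. Concentration in high dimensional spaces

From now on $C$ and $c$ denote positive constants that may change from line to line.

### 3.1 Log-concave measures

A random element of a Hilbert space is *$\Gamma$-concentrated* if $Ee^{|F-EF|/\Gamma}\le2$ for every $1$-Lipschitz function $F$ of it. This property is preserved by $1$-Lipschitz maps. The difference of two independent copies is $2\Gamma$-concentrated.

**Proposition 5** *a) Let $\langle\cdot\rangle$ be the average for a density proportional to $e^{-H}$ on a Euclidean space, with $H-\frac t2|\cdot|^2$ convex. Then*
$$\operatorname{Var}F\le t^{-1}\langle|\nabla F|^2\rangle,\qquad\langle e^{F-\langle F\rangle}\rangle\le e^{\operatorname{Lip}(F)^2/2t}.$$

*b) A law satisfying the Poincaré inequality $\operatorname{Var}F\le\Gamma^2E|\nabla F|^2$ is $C\Gamma$-concentrated.*

For a proof see Ledoux (2001).

### 3.2 Poisson and empirical processes

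**Proposition 6** *Let $\omega$ be a Poisson process with intensity measure $\iota$, and let $D_xF=F(\omega\cup\{x\})-F(\omega)$.*

*a) (Mecke formula) $E\sum_{x\in\omega}F(x,\omega)=\int EF(x,\omega\cup\{x\})\,d\iota(x)$.*

*b) $\operatorname{Var}F\le E\int(D_xF)^2d\iota$.*

*c) If $|D_xF|\le1/W$ and $\int(D_xF)^2d\iota\le2/W$, then $P(|F-EF|>t)\le2e^{-cWt^2}$ for $0<t\le1$.*

See Last and Penrose (2017) for a) and b), and Wu (2000) for c).

**Proposition 7** *a) For independent signs $\epsilon_i$, $1$-Lipschitz functions $\ell_i$ and any functional $J$,*
$$E\sup_v\Big\{\sum\epsilon_i\ell_i(v_i)+J(v)\Big\}\le E\sup_v\Big\{\sum\epsilon_iv_i+J(v)\Big\}.$$

*b) If $S$ is a sum of independent positive semidefinite matrices of norm at most $1$, then $E\operatorname{tr}e^S\le\operatorname{tr}e^{(e-1)ES}$.*

*c) The sets $\{|v|>1\}$, with $v$ in a space of dimension $j\geq 1$, have a $t$-net of size $(C/t)^{Cj}$ for any probability measure. On these sets and their symmetric differences, the expected uniform deviation of the empirical measure of $n$ points is at most $C\sqrt{j/n}$.*

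See, respectively, Meir and Zhang (2003), Tropp (2012), and van der Vaart and Wellner (1996).

## 4. Informal discussion

Near a point where $1/2<\eta<1$, the function $f_n$ is close to $1$. We magnify $f_n-1$ to the scale of the distance between examples. Each negative example then carries a charge $-1$, and the positive examples carry charges $\alpha_i\in[0,1]$ that screen them. The limit problem depends only on $d$, $s$ and $q$, so we may study it on a large torus (Lemma 11).

Label a frequency $\xi$ by the number $\tau$ of lower frequencies per unit volume. The kernel has eigenvalues proportional to $\tau^{-2s/d}$. Since $|\xi|$ is proportional to $\tau^{1/d}$, all frequencies with $\tau$ of order one lie nearly on one sphere when $d$ is large. The corresponding part of the solution is thus almost an eigenfunction of the Laplacian. Such a function has Gaussian values if the length of its gradient is nearly constant (Meckes, 2009).

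We prove that this is so for a Gibbs measure on a bounded range of frequencies (Lemma 15). Equations (2) then follow by the cavity method (Lemma 16), as in Shcherbina and Tirozzi (2003) and Talagrand (2011).

It remains to return to the true problem, with estimates independent of $d$. High frequencies act as a multiple of the identity (Lemma 12). Low frequencies have unbounded eigenvalues, and the loss controls them only in $L^1$. We handle them by an iterated truncation (Lemma 13), an idea adapted from Lyubarskii and Vershynin (2010). This identifies the coefficients (Lemma 17). Finally, Lemma 18 shows that most of the coefficients that are small in the limit are exactly zero.

## 5. Proof

### 5.1 The scalar equations

Put $r=(1-q)/q$, $w=1/r$ and $\gamma=r\vartheta$. After multiplying $U$ by $r$, equations (2) become
$$EA=1,\qquad\sigma^2P(0<U<r)=\gamma\,(1+wEA^2),\qquad A=[U]_r.\tag{3}$$
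From now on $U$ has this normalization. We also allow $w=0$, that is $r=\infty$.

**Lemma 8** *For $0\le w<1$, $\gamma\ge0$ and $\gamma w<1$, system (3) has a unique solution, which depends continuously on $(w,\gamma)$. For $\gamma=0$ it is $U=1$.*

**Proof** Write $U=\mu+\sigma Z$ with $Z$ standard normal. The first equation determines $\mu$ from $\sigma$. With $x=E(ZA)$, the second reads $\sigma x=\gamma(1+wEA^2)$. Clipping is a projection and $EA=1$, so for any two values $\sigma,\sigma'$
$$\sigma(x'-x)\le E\,A(A'-A).\tag{4}$$
Adding the symmetric inequality shows that $x$ is nondecreasing in $\sigma$, and it is positive for $\sigma>0$. Since $wEA^2\le1$, existence follows, and so does uniqueness when $\gamma w=0$.

Otherwise take two solutions and put $j=(1+wEA^2)^{1/2}$ and $t=x'/x$. By (4) and the Cauchy–Schwarz inequality, $1-\gamma w+\gamma wt\le j'/j$. Multiplying by the symmetric inequality gives $\gamma w(1-\gamma w)(t+1/t-2)\le0$. Hence $x=x'$, $j=j'$ and $\sigma=\sigma'$. The solutions are locally bounded in the parameters, so uniqueness implies continuity. ■

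### 5.2 Reduction to a torus

In this subsection $d$, $s$ and $r\in(1,\infty)$ are fixed, and constants may depend on them. We combine a blow-up with a Liouville theorem, as is done in nonlocal regularity theory (Serra, 2015). Let $\mathcal A_m=(m^2-\Delta)^s$ and fix $0<\gamma_0<\min(1,s-d/2)$. A measure $Q$ has *bounded density* if $|Q|(B_R)\le CR^d$ for the centred balls of radius $R\ge1$.

**Lemma 9** *Let $u$ be continuous and $O((1+|z|)^{\gamma_0})$. If $\mathcal A_0u=Q$ has bounded density and $uQ\le0$, then $u$ is constant.*

**Proof** Let $\chi=(1+|z|^2)^{-a/2}$ with $d<a<2s$. The operator $B=\chi\mathcal A_0\chi^{-1}-\mathcal A_0$ has the kernel of $\mathcal A_0$ multiplied by $\chi(z)/\chi(z')-1$. Near the diagonal this factor has bounded derivatives, and it vanishes at $z=z'$. That part of $B$ is therefore pseudodifferential of order $2s-1$ (Hörmander, 1985, Section 18.1). The remaining kernel and its derivatives are $O((1+|z-z'|)^{a-d-2s})$, which is integrable. Hence $B:H^t\to H^{t-2s+1}$ is bounded for all $t$.

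The function $v=\chi u\in L^2$ satisfies $\mathcal A_0v=\chi Q-Bv$, and the finite measure $\chi Q$ belongs to $H^{-s}$. By iteration $v\in H^s$. Pairing with $v$ and using $uQ\le0$ gives $\|v\|_{H^s}\le C\|v\|_{H^{s-1/2}}$, and so $\|v\|_{H^s}\le C\|v\|_{L^2}$.

Apply this to $u(R\,\cdot)$ and use the embedding of $H^s$ in a Hölder space of exponent $\gamma_1\in(\gamma_0,1)$. We get $|u(z)-u(0)|\le C(|z|/R)^{\gamma_1}R^{\gamma_0}$, which tends to zero as $R\to\infty$. ■

**Lemma 10** *Let $m_n,\delta_n,e_n\to0$ and $\mathcal A_{m_n}H_n=Q_n+e_n$, where the $Q_n$ have uniformly bounded density and*
$$|H_n(z)|\le C\big((1+|z|)^{\gamma_0}+\delta_nm_n|z|^{2s+1}\big).\tag{5}$$
*Along a subsequence, $H_n\to H$ locally uniformly, $Q_n\to Q$ vaguely, and $\mathcal A_0H=Q$.*

**Proof** Choose a Schwartz function $\varphi_0$ with $\hat\varphi_0=1$ near $0$. Then $H_n=\varphi_0*H_n+E_n*Q_n$, where $\hat E_n=(1-\hat\varphi_0)(m_n^2+|\xi|^2)^{-s}$. All derivatives of $\hat E_n$ are uniformly $O((1+|\xi|)^{-2s})$. So the $E_n$, multiplied by any polynomial, are uniformly bounded and equicontinuous. This gives local equicontinuity of $H_n$.

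Let $\varphi$ be a test function. Split the Fourier transform of $\mathcal A_m\varphi$ into a ball of radius $m$ and dyadic shells. The piece at radius $t\in[m,1]$ contributes $O(t^{d+2s}(1+t|z|)^{-j})$ for every $j$, and the remaining pieces sum to a function that is Schwartz uniformly in $m$. Therefore
$$|\mathcal A_m\varphi(z)|\le C(1+|z|)^{-d-2s}(1+m|z|)^{-2}.$$
The second term of (5) integrates against this bound to $O(\delta_n)$. We can thus pass to the limit in $\int H_n\,\mathcal A_{m_n}\varphi$. ■

Consider labelled points $(z_i,y_i)$ whose counting measure has bounded density. A *solution* is a continuous $h=O((1+|z|)^{\gamma_0})$, together with coefficients $\alpha_i\in[0,1]$, such that $\mathcal A_0h=\sum\alpha_iy_i\delta_{z_i}$ and
$$\alpha_i=1\ \text{ if }y_i=-1,\qquad\alpha_ih(z_i)=-h(z_i)_-\ \text{ if }y_i=1.\tag{6}$$
Lemma 9 applies to the difference of two solutions. Hence the coefficients are unique, and $h$ is unique up to a constant.

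Let $\omega^y$ consist of independent Poisson processes of negative and positive points, with intensities $1$ and $r$, and of the point $(0,y)$. It is the local limit of the configurations in the following two sequences of problems.

**(S)** Let $\mathbf x_0$ be a continuity point of $p$ and $\eta$, with $p(\mathbf x_0)>0$ and $\eta(\mathbf x_0)=r/(1+r)$. Condition on $(\mathbf x_1,y_1)=(\mathbf x_0,y)$ and on a second example located elsewhere. Put
$$m_n=(np(\mathbf x_0)q(\mathbf x_0))^{-1/d},\qquad z_i=\frac{\mathbf x_i-\mathbf x_0}{m_n},\qquad h_n(z)=J_n\big(f_n(\mathbf x_0+m_nz)-1\big),$$
where $J_n=2\lambda_nnm_n^{d-2s}\to\infty$.

**(T)** Let $L=2^n$ and $m_n=L^{-2}$. On $\mathbb T=\mathbb R^d/L\mathbb Z^d$ take the two Poisson processes and the point $(0,y)$. Let $h_n$ minimize
$$\tfrac12\int_{\mathbb T}h\,\mathcal A_{m_n}h+\sum_{y_i=-1}h(z_i)+\sum_{y_i=1}h(z_i)_-,$$
and extend everything periodically.

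**Lemma 11** *Almost surely $\omega^y$ has a solution. In (S) and in (T), couple the configurations so that they converge locally to $\omega^y$ almost surely. Then the coefficient at the origin converges in probability to the coefficient $\alpha_0$ of this solution. If $y=1$ and $P(0<\alpha_0<1)>0$, then $h$ is almost surely unique and $h_n(0)\to h(0)$ in probability.*

**Proof** Let $\mathcal U_n(R)$ be the following event. In every dyadic cube of side $l\ge R$ that meets the centred ball of radius $l^{1+2s/\gamma_0}$, the numbers of points of each label differ from their means by at most $l^d(l^{-1/4}+m_n^{1/8})$. By Bernstein's inequality, $\liminf_nP(\mathcal U_n(R))\to1$ as $R\to\infty$. In (T), cubes larger than $L$ are unions of periods.

On this event
$$\mathcal A_{m_n}h_n=\sum\alpha_iy_i\delta_{z_i}+e_n,\qquad m_n^{2s}\|h_n\|_\infty\le\delta_n^2,$$
with constants $e_n,\delta_n\to0$. In (S) this follows from (1) and $\|f_n\|_\infty\le C\lambda_n^{-1/2}$. In (T) we have $e_n=0$, and the Fourier series shows that the oscillation of $h_n$ is $O(L^{2s})$. Moreover $h_n$ has a zero, for otherwise its mean and the total charge would have opposite signs.

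Conditions (6) hold as well, except that in (S) a negative point is only known to have $\alpha_i=1$ when $h_n(z_i)>-2J_n$.

Let $t_n$ be the least $t\ge1$ such that
$$|h_n(z)|\le t^{2s}(1+|z|/t)^{\gamma_0}+\delta_nm_n|z|^{2s+1}\quad\text{for all }z.$$
We claim that $t_n$ is bounded on $\mathcal U_n(R)$ as $n\to\infty$. If not, take samples along which $t_n\to\infty$, and points $z_n^*$ where equality holds. Put $l_n=|h_n(z_n^*)|^{1/2s}\ge t_n$. Then
$$m_nl_n\to0,\qquad m_n|z_n^*|\to0,\qquad|z_n^*|\le l_n^{2s/\gamma_0}.$$
The functions $H_n(z)=l_n^{-2s}h_n(z_n^*+l_nz)$ satisfy $|H_n(0)|=1$ and (5), with $m_nl_n$ in place of $m_n$. By the definition of $\mathcal U_n(R)$, the rescaled counting measures, with weight $l_n^{-d}$, have uniformly bounded density and converge to $dz$ and $r\,dz$.

Lemma 10 gives a limit with $\mathcal A_0H=Q$. At every negative point $-\alpha_iH_n\le-H_n$, so
$$HQ\le-(H+rH_-)\,dz\le-\min(1,r-1)|H|\,dz.$$
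By Lemma 9, $H$ is constant and $Q=0$. Then $H=0$, a contradiction.

Lemma 10 now applies to $h_n$ itself. Along the indices for which $\mathcal U_n(R)$ holds, every subsequence has a further subsequence converging to a solution for $\omega^y$. Almost surely, for some $R$, there are infinitely many such indices. Existence follows, and uniqueness of the coefficients gives their convergence.

The event that some coefficient lies in $(0,1)$ is translation invariant. By ergodicity and the Mecke formula its probability for $\omega^1$ is $0$ or $1$. At a point with such a coefficient $h$ vanishes, which fixes the constant. ■

### 5.3 High and low frequencies

We now take a sequence of parameters with $d\to\infty$, within the range of Theorem 1. Put $b=2s/d$ and $\zeta=r(b-1)$, so that $\gamma=\zeta/b$. We may assume
$$w\to w_*\in[0,1),\qquad\zeta\to\zeta_*\in[0,\infty),\qquad b\to1+\zeta_*w_*.$$
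We always let $L\to\infty$ before $d\to\infty$. Constants, and the tightness implicit in $O_P$, are uniform in these limits.

Let $W=L^d$. Write $(u,v)=W^{-1}\int uv$, and normalize the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ in the same way. Concentration of fields, however, refers to the unnormalized $L^2$ norm.

Let $P_-$ be the counting measure of the negative Poisson points and $P_+$ be $w$ times that of the positive ones. Write $P_\pm[u]=(P_\pm,u)$. The law of a quantity *at a positive point* is the one given by $EP_+[\,\cdot\,]$. By the Mecke formula, it is its law at an added positive point.

Define the Fourier multipliers
$$\tau(\xi)=c_d(L^{-4}+|\xi|^2)^{d/2},\qquad\Omega=\tau^b/\zeta,\qquad c_d=|B_1|/(2\pi)^d.$$
Sums $W^{-1}\sum_\xi$ of functions of $\tau$ are Riemann sums for $\int_0^\infty d\tau$. Put $\|u\|_\Omega^2=(\Omega u,u)$. After a rescaling of $h$ that leaves the coefficients unchanged, problem (T) without the added point is the minimization of
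$$\mathcal F(h)=\tfrac12\|h\|_\Omega^2+P_-[h]+rP_+[h_-].$$
Its minimizer $h$ satisfies $\Omega h=aP_+-P_-$, where $a=r\alpha\in[0,r]$.

Let $\Pi_t$ be the projection on $\{\tau\le t\}$ if $t\ge W^{-1/2}$, and $\Pi_t=0$ otherwise. For large $L$ its kernel is at most $2t$ on the diagonal. Since $\tau(0)\ge W^{-3}$, we also have
$$\|(1-\Pi_t)u\|_2\le Ct^{-3b}\|u\|_\Omega,\qquad0<t\le1.\tag{7}$$
Let $G_N=(1-\Pi_N)\Omega^{-1}$ and $D_N=N^{1-b}$. The kernel of $G_N$ satisfies $wG_N(0)\to D_N$ as $L\to\infty$. For $N\ge1$, the field $G_NP_-$ is centred, independent of $P_+$, and has variance at most $C/N$.

**Lemma 12** *Let $G\ge0$ be a summable multiplier with operator norm $\|G\|$, and put $D_G=wG(0)$. For $\delta\le2$ let*
$$Y=\sup\big\{|(G(\theta P_+),\theta P_+)-D_GP_+[\theta^2]|:\ |\theta|\le1,\ P_+[|\theta|]\le\delta\big\}.$$
*Then $EY\le C\big(\delta\|G\|+\sqrt{\delta\|G\|D_G}\big)$. The same holds for $P_-$, with $w=1$.*

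**Proof** The expression is the off-diagonal part of the quadratic form. Split the points by fair coins, so that $P_+=P'+P''$ with independent parts. Then $EY\le4E\sup|P'[\theta u]|$, where $u=G(\theta P'')$. For $t>0$,
$$|P'[\theta u]|\le t\delta+P'[\max(|u|-t,0)].$$
Condition on $P''$. The mean of the last term is at most $\|u\|_2^2/t\le\|G\|(\delta D_G+Y)/t$. By symmetrization and Proposition 7a), its expected uniform deviation is at most
$$2E\sup_\theta P''[\theta\,G(\epsilon P')]\le2\big(\delta\,EP''[(G(\epsilon P'))^2]\big)^{1/2}\le2\sqrt{\delta\|G\|D_G},$$
where $\epsilon$ denotes independent signs. Take $t=8\|G\|+\sqrt{\|G\|D_G}$ and absorb the term containing $EY$. ■

With probability tending to one, $P_\pm[1]\le2$. Taking $G=G_N$ with $N\geq1$ and polarizing, we obtain
$$\sup_{|\theta|\le1}P_+\big[|G_N(\theta P_+)-D_N\theta|\big]=O_P(D_NN^{-1/2}).\tag{8}$$
Taking $G=G_t$ for a fixed $t>0$ and using duality, we obtain
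$$P_+[|(1-\Pi_t)u|]\le O_P(1)\,\|u\|_\Omega\quad\text{for all }u.\tag{9}$$

For the low frequencies, define the convex functional
$$\mathcal N_\delta(\theta)=\sup_{\|u\|_\Omega\le1}\{(\theta,u)-\delta\|u\|_1\}.$$
Let $\operatorname{soft}_\delta(t)=\operatorname{sign}(t)\max(|t|-\delta,0)$.

**Lemma 13** *Let $\theta$ be a centred $\Gamma$-concentrated field with $E\|\theta\|_2^2=j^2$, and let $\delta\le1\le\Gamma$. Then*
$$E\mathcal N_\delta(\theta)\le C(\Gamma/\delta)^{6b}\big(j+\sqrt j\big).$$

**Proof** By Jensen's inequality we may subtract an independent copy, and so assume that $\theta$ is symmetric. Put
$$t_i=16^{-i}(\delta/\Gamma)^2,\qquad\delta_i=2^{-i-1}\delta,\qquad\theta_0=\theta,\qquad\theta_{i+1}=\operatorname{soft}_{\delta_i}(\Pi_{t_i}\theta_i).$$
The sequence is eventually zero, and $\|\theta_i\|_2$ is nonincreasing. The value of $\Pi_{t_i}\theta_i$ at a point is an odd, $\sqrt{2t_i}$-Lipschitz function of $\theta$. Concentration therefore gives $E\|\theta_{i+1}\|_2^2\le Ce^{-c2^i}$.

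Now $\theta_i-\theta_{i+1}$ is the sum of $(1-\Pi_{t_i})\theta_i$ and a function bounded by $\delta_i$. By (7),
$$\mathcal N_\delta(\theta)\le C\sum_it_i^{-3b}\|\theta_i\|_2.$$
For $i\ge1$, bound $E\|\theta_i\|_2$ by the geometric mean of $Cj$ and $Ce^{-c2^i}$, and sum. ■

We shall use the smoothed losses
$$\psi_{D,T}(t)=\max_{0\le a\le T}\big(-at-\tfrac D2a^2\big),\qquad-\psi_{D,T}'(t)=[-t/D]_T.$$
For $N\ge1$ let $N'=N$ if $w_*>0$, and $N'=Nr^4$ if $w_*=0$. In the second case both $D_N$ and $D_{N'}$ tend to $1$ as $d\to\infty$. Put $r_0=\min(r,2)$.

**Lemma 14** *The following estimates hold.*

1. *Uniformly over $v=\Pi_1v$, $u=(1-\Pi_1)u$ and arbitrary $e$,*
$$\tfrac14\|v+u\|_\Omega^2+P_-[v]+r_0P_+[(v+u+e)_-]\ge c\|v\|_1-2P_+[|e|]-O_P(1).$$
2. *Uniformly over $g=\Pi_Ng$,*
$$\min\mathcal F\le\tfrac12\|g\|_\Omega^2+P_-[g]-\tfrac12(G_NP_-,P_-)+P_+[\psi_{D_{N'},r}(g-G_NP_-)]+O_P(N^{-1/2}).$$
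3. *The minimizer satisfies $\|\Pi_1h\|_1+\|\Pi_1h\|_\Omega+\|(1-\Pi_1)h\|_2=O_P(1)$.*

**Proof** The mean of $P_-[v]+r_0P_+[v_-]$ is at least $(r_0-1)\|v\|_1$. By (9), item 1 follows if, for small fixed $\delta$, the deviation from this mean is at most $C\delta\|v\|_1+O_P(1)\|v\|_\Omega$. Symmetrization, Proposition 7a) and Jensen's inequality reduce this to $E\mathcal N_\delta(\theta)\le C$. Here $\theta=\Pi_1(ZP_\pm)$, and $Z$ denotes independent standard normal marks.

Given the points, $\theta$ is Gaussian. By Proposition 7b), its covariance operator $S$ satisfies $E\operatorname{tr}e^{S/2}\le CW$. Let $\theta^i$ be the component of $\theta$ with eigenvalues in $(i-1,i]$. It is conditionally $C\sqrt i$-concentrated, and $E\|\theta^i\|_2^2\le Cie^{-i/2}$. Apply Lemma 13 to $\theta^i$ with $\delta/(2i^2)$ in place of $\delta$, and sum over $i$.

For item 2, evaluate $\mathcal F$ at $t+u$, where $t=g-G_NP_-$ and $\Pi_{N'}u=0$. This gives the first three terms plus $\frac12\|u\|_\Omega^2+rP_+[(t+u)_-]$. By duality, the minimum of the latter over $u$ is
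$$\max_{0\le a\le r}\big\{-P_+[at]-\tfrac12(G_{N'}(aP_+),aP_+)\big\}.$$
Now use (8) and $r^2N'^{-1/2}\le CN^{-1/2}$.

For item 3, write $h=v+u-G_1P_-$ with $v=\Pi_1h$. Then
$$\mathcal F(h)+\tfrac12(G_1P_-,P_-)=\tfrac12\|v+u\|_\Omega^2+P_-[v]+rP_+[h_-].$$
This is at most $O_P(1)$, by item 2 with $N=1$ and $g=0$. Item 1 then bounds $\|v\|_1$ and $\|v+u\|_\Omega$. ■

### 5.4 A Gibbs model

Take $0<\varepsilon\le1\le N\le\beta$. Let $T=r$ if $w_*>0$, and let $T\ge2$ be a further parameter if $w_*=0$. Write $D=D_N$ and $\psi=\psi_{D,T}$. On the range of $\Pi_N$ define
$$\mathcal G(g)=\tfrac12\|g\|_\Omega^2+\tfrac\varepsilon2\|g\|_2^2+P_-[g]+P_+[\psi(g)].$$
Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the density proportional to $e^{-\beta W\mathcal G}$. Put
$$\bar g=\langle g\rangle,\qquad a'=-\langle\psi'(g)\rangle\in[0,T],\qquad Q'=a'P_+-P_-.$$
Integration by parts gives, for every multiplier $B$,
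$$(\Omega+\varepsilon)\bar g=\Pi_NQ',\tag{10}$$
$$\frac\beta W\operatorname{tr}\big(B(\Omega+\varepsilon)\operatorname{Cov}g\big)+\beta P_+[\operatorname{Cov}(\psi'(g),Bg)]=\frac1W\operatorname{tr}(B\Pi_N).\tag{11}$$
By (10), the mean $\mu_0=E\bar g(0)$ satisfies $|\mu_0|\le T/\varepsilon$.

**Lemma 15** *Fix $\varepsilon,\beta,N,T$, and let $g^1,\dots,g^j$ be conditionally independent Gibbs samples.*

1. *Their joint law, averaged over the points, satisfies a Poincaré inequality with constant $e^{C/\varepsilon}$, where $C=C(j,\beta,N,T)$.*
2. *For uniformly bounded radial multipliers $B_l$, let $H=\sum_lB_l(g^l-\mu_0)$. Every limit law of $H(0)$ is Gaussian.*

**Proof** We write the proof of item 1 for $j=1$; in general one uses the product of the factors $\pi_x$ below. Put $(w_-,\ell_-(t))=(1,t)$ and $(w_+,\ell_+)=(w,\psi)$. Adding a point at $x$ multiplies the Gibbs density by
$$\pi_x=e^{-\beta w_\pm\ell_\pm(g(x))}\big/\big\langle e^{-\beta w_\pm\ell_\pm(g(x))}\big\rangle.$$
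Evaluation at $x$ is $\sqrt{2N}$-Lipschitz, so Proposition 5a) gives $\langle\pi_x^2\rangle\le e^{C/\varepsilon}$ for every configuration.

For $\theta\in L^2$, the gradient of $\int\theta(x)\pi_x\,dx$ is $-\beta w_\pm\Pi_N(\theta\,\ell_\pm'(g)\,\pi)$. The Gibbs variance of this integral is thus at most $w_\pm^2e^{C/\varepsilon}\int\theta^2$. Since $D_x\langle F\rangle=\operatorname{Cov}(F,\pi_x)$, duality in $\theta$ yields
$$\int(D_x\langle F\rangle)^2dx\le w_\pm^2e^{C/\varepsilon}\operatorname{Cov}(F,F).$$
The intensities are $1/w_\pm$. Item 1 follows from Propositions 6b) and 5a).

The field $H$ is stationary and centred. By item 1, $H(0)$ has uniform exponential tails and the Fourier coefficients of $H$ have bounded variances. With $k_0=c_d^{-1/d}$,
$$E\big(H+k_0^{-2}\Delta H\big)^2\le C\int_0^N(1-\tau^{2/d})^2d\tau+o(1)\to0.$$
By the symmetry of the lattice, the matrix $W^{-1}\sum_{\tau\le N}\xi\xi^\top/k_0^2$ is scalar, and its trace is bounded. So the map $u\mapsto\nabla u(0)/k_0$ has norm $O(d^{-1/2})$ on the range of $\Pi_N$. Item 1 gives $\operatorname{Var}(|\nabla H(0)|/k_0)\le C/d$.

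Since $E|\nabla H|^2/k_0^2=EH^2+o(1)$, integration by parts on the torus gives
$$E\,He^{itH}=it\,k_0^{-2}E\,|\nabla H|^2e^{itH}+o(1)=it\,EH^2\,Ee^{itH}+o(1).$$
This differential equation for the characteristic function identifies the limit as Gaussian. ■

In what follows, *the limit* means: $L\to\infty$, $d\to\infty$, $\varepsilon\to0$, $\beta\to\infty$, $N\to\infty$, and last $T\to\infty$ if $w_*=0$. The symbol $o_P(1)$ refers to this order. All parameters run over sequences, and by a diagonal argument we pass to subsequences freely. In formulas that hold after $d\to\infty$, the letters $w,r,\zeta,b$ denote limiting values.

**Lemma 16** *After $L,d\to\infty$, the laws of $\bar g(0)$ and $g(0)$ are Gaussian, with means and variances bounded independently of $\varepsilon,\beta,N,T$. In the limit, at a positive point,*
$$(a',\ \bar g+Da')\ \longrightarrow\ \big([U]_r,\ \Theta([U]_r-U)\big)$$
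*in law, where $U$ solves (3) and $\Theta>0$ is a constant.*

**Proof** We first prove tightness. Convexity and integration by parts give $\mathcal G(\bar g)\le\min\mathcal G+2N/\beta$. Compare with $e=-\Pi_NG_1P_-$. Since $\psi(t)\le\min(T|t|,t^2/2D)$, we have $\mathcal G(e)=-\frac12\|e\|_\Omega^2+O_P(1)$. Write $\bar g=v+u+e$ with $v=\Pi_1\bar g$, and use $\psi(t)\ge r_0t_--2$ and Lemma 14.1. This gives $\|\bar g\|_1=O_P(1)$, uniformly in all parameters. By stationarity $\bar g(0)$ is uniformly tight.

Now let only $L,d\to\infty$. By Lemma 15, the pairs $(g^l(0),B(g^l-\mu_0)(0))$ converge to an exchangeable Gaussian sequence. Such a sequence has the form $(M+Z^l,M_B+Z_B^l)$, where $(M,M_B)$ is Gaussian and the pairs $(Z^l,Z_B^l)$ are centred, Gaussian, i.i.d. and independent of it. Hence the random Gibbs law of one pair converges in distribution to the conditional law of one term given $(M,M_B)$. Write
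$$M\sim N(\mu_0,\varsigma^2),\qquad\chi=\beta E(Z^l)^2,\qquad\chi_B=\beta EZ^lZ_B^l.$$
By tightness, $\mu_0$ and $\varsigma$ are uniformly bounded.

The Gibbs fluctuations are uniformly subgaussian and the means have uniform exponential tails. We may therefore pass to the limit, with all moments, after reweighting by $\pi_0$. Define
$$A(m)=-\frac{E\,\psi'(m+Z^1)e^{-\beta w\psi(m+Z^1)}}{E\,e^{-\beta w\psi(m+Z^1)}}.$$
Gaussian integration by parts gives the following limits.

- At an added positive point, $a'\to A(M)$, $\bar g\to M+w\chi A(M)$ and $B(\bar g-\mu_0)\to M_B+w\chi_BA(M)$.
- At the same point, $\beta\operatorname{Cov}(\psi'(g),Bg)\to-\chi_BA'(M)$. The limit is zero if $\chi=0$.
- At an added negative point, $B(\bar g-\mu_0)\to M_B-\chi_B$.

The mean of (10) gives $EA(M)=1+\varepsilon\mu_0$.

Suppose that $\zeta_*>0$. Then $\chi>0$, by (11) with $B=(\Omega+\varepsilon)^{-1}$. So $A$ is smooth, and $0\le-A'\le1/D$. Put $k=\varepsilon-EA'(M)$ and $B=(\Omega+k)^{-1}$. Taking expectations in (11), for $B$ and for $B^2$, we find $\chi=\int_0^NB\,d\tau$ and $\chi_B=\int_0^NB^2d\tau$.

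Next pair (10) with $B(\bar g-\mu_0)$ and take expectations. The left side tends to $\varsigma^2-(k-\varepsilon)EMM_B$. The right side tends to $-(k-\varepsilon)EMM_B+\chi_B(1+wEA(M)^2)$. Thus
$$\chi=\int_0^N\frac{d\tau}{\tau^b/\zeta+k},\qquad\varsigma^2=\big(1+wEA(M)^2\big)\int_0^N\frac{d\tau}{(\tau^b/\zeta+k)^2}.\tag{12}$$
As $\varsigma$ is bounded, $k$ is bounded away from zero. Also $\chi\le\sqrt N\varsigma$, which bounds the variance $\varsigma^2+\chi/\beta$ of $g(0)$. For fixed $N$, the inequality $k\le1+1/D$ keeps $\varsigma$ away from zero.

Let $\varepsilon\to0$ and then $\beta\to\infty$. Laplace's method gives $A(m)=[-m/\Theta]_T$ with $\Theta=D+w\chi$. Put $U=-M/\Theta$ and $\sigma=\varsigma/\Theta$. Then
$$E[U]_T=1,\qquad k\Theta=P(0<U<T),$$
and $\bar g+Da'$ tends to $\Theta([U]_T-U)$.

If $w_*=0$, then $b=D=\Theta=1$. As $N\to\infty$, (12) gives $\sigma^2k=\zeta$. Letting $T\to\infty$, we obtain (3).

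If $w_*>0$, then $b>1$ and $D\to0$ as $N\to\infty$. The inequality $wk\chi\le1$ keeps $k$ bounded. By scaling, $\chi$ becomes proportional to $k^{1/b-1}$. Differentiating in $k$, we see that the second integral in (12) becomes $(1-1/b)\chi/k$. Substituting $\Theta=w\chi$ and $1-1/b=\gamma w$, we obtain (3) again.

Finally suppose that $\zeta_*=0$, and use the same two identities with $B=(\Omega+\varepsilon)^{-1}$. Now $\int_0^NB\,d\tau\to0$, and $B(g-\mu_0)(0)\to0$ in mean square by Lemma 15.1. Hence $\chi=\varsigma=0$ and $D=1$. The assertion holds with $U=1$ and $\Theta=1$. ■

### 5.5 Comparison with the minimizer

Put $h'=\bar g+G_NQ'$. By (10) and (8),
$$\Omega h'=Q'-\varepsilon\bar g,\qquad P_+[|h'-\bar g-Da'|]=o_P(1).\tag{13}$$

**Lemma 17** *We have $\|h-h'\|_\Omega=o_P(1)$ and $P_+[(a-a')^2]=o_P(1)$.*

**Proof** Apply Lemma 14.2 to $\bar g$. Its loss term is at most $P_+[\psi(\bar g)]+o_P(1)$. If $w_*>0$, this holds because $\psi$ is $r$-Lipschitz and $G_NP_-$ has variance $O(1/N)$. If $w_*=0$, use $\psi_{D_{N'},r}(t)\le t_-^2/2D_{N'}$ and $\psi(t)=t_-^2/2D$ for $t\ge-DT$. In that case $\bar g$ at a positive point converges, with its moments, to a Gaussian with bounded parameters. So the error vanishes as $T\to\infty$.

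By Jensen's inequality and (11) with $B=1$,
$$P_+[\psi(\bar g)]\le-P_+[a'\bar g]-\tfrac D2P_+[a'^2]+2N/\beta.$$
By (10), $(Q',\bar g)\ge\|\bar g\|_\Omega^2$. By (8),
$$(G_NQ',Q')=(G_NP_-,P_-)+DP_+[a'^2]+o_P(1).$$
Together these give $\mathcal F(h)\le-\frac12\|h'\|_\Omega^2+o_P(1)$.

On the other hand, $rh_-\ge-a'h$. So (13) gives
$$\mathcal F(h)\ge\tfrac12\|h-h'\|_\Omega^2-\tfrac12\|h'\|_\Omega^2-\varepsilon(\bar g,h).$$
It remains to show that $\varepsilon(\bar g,h)\le o_P(1)$. The part of $h$ with $\tau>1$ contributes $O_P(\varepsilon)$, by Lemmas 14.3 and 16.

For the rest, fix $\delta\in(0,1)$ and let $\theta=\operatorname{soft}_\delta(\varepsilon g)$. By Lemma 15, this field is $e^{C/\varepsilon}$-concentrated. By Lemma 16, $E\theta(0)^2\le Ce^{-c\delta^2/\varepsilon^2}$ after $L,d\to\infty$. The second exponent dominates the first, so Lemma 13 shows that $E\mathcal N_\delta(\theta-E\theta)\to0$ as $\varepsilon\to0$. The mean $E\theta$ is a constant that tends to zero. Averaging over the Gibbs measure,
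$$\varepsilon(\bar g,\Pi_1h)\le3\delta\|\Pi_1h\|_1+o_P(1)\|\Pi_1h\|_\Omega.$$
Since $\delta$ is arbitrary, Lemma 14.3 gives the first assertion.

Finally, $\Omega(h-h')=(a-a')P_++\varepsilon\bar g$. Fix $N_0\ge1$ and restrict this identity to $\tau>N_0'$. By (8),
$$P_+[(a-a')^2]\le o_P(1)/D_{N_0'}+O_P(N_0^{-1/2}).$$
Take the limit, and then let $N_0\to\infty$. ■

Lemma 17 gives a lower bound on the number of support vectors. For the upper bound we need the values of $h$, and $\|\cdot\|_\Omega$ does not control their low frequencies.

**Lemma 18** *If $\zeta_*>0$, then $h-h'$ at a positive point tends to zero in probability.*

**Proof** Let $\phi(a)=\max(\min(a,1-a),0)$ and $\bar\phi=E\phi([U]_r)>0$. Let $\mathcal S_\tau$ be the class of sets $\{|v|>1\}$ with $v=\Pi_\tau v$, and let $|S|$ be the normalized volume. We claim that
$$\sup_{S\in\mathcal S_\tau}\big|P_+[\phi(a)1_S]-\bar\phi\,|S|\big|\to0\tag{14}$$
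in probability, as $L,d\to\infty$ and then $\tau\to0$.

By Lemmas 16 and 17 it suffices to prove this for $a'$, with $\varepsilon,\beta,N,T$ fixed and with $EP_+[\phi(a')]$ in place of $\bar\phi$. Put $Z_S=P_+[\phi(a')1_S]$. By stationarity $EZ_S=|S|\,EP_+[\phi(a')]$.

Fix $t\in(0,1/4)$ and $\delta\in(0,1)$. Call a configuration *good* if $P_\pm[1]\le2$ and, for all $|\theta|\le1$,
$$\|\Pi_N(\theta P_\pm)\|_2\le C_t,\qquad\|\Pi_N(\theta P_\pm)\|_2\le C_t\delta^{1/4}\ \text{ whenever }P_\pm[|\theta|]\le\delta.$$
By Lemma 12 we can choose $C_t$, independent of $\delta$, so that this has probability at least $1-t$.

Measure the distance between configurations by their symmetric difference, with weights $1/W$ for negative points and $w/W$ for positive ones. Take two good configurations at distance at most $\delta$, and interpolate linearly between their functionals $\mathcal G_0$ and $\mathcal G_1$. In the norm $\|\cdot\|_2$, the difference $\mathcal G_1-\mathcal G_0$ is $C\delta^{1/4}$-Lipschitz. If $|\theta|\le1$ is supported on the common points, $F=P_+[\theta\psi'(g)]$ is $C$-Lipschitz. Along the interpolation, Proposition 5a) bounds the derivative of $\langle F\rangle$ by
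$$\beta W|\operatorname{Cov}(F,\mathcal G_1-\mathcal G_0)|\le C\delta^{1/4}/\varepsilon.$$
This bounds the total change of $a'$ on the common points. For small $\delta$, every $Z_S$ therefore changes by at most $t$.

Apply Proposition 6c) to the distance from the set of good configurations on which $Z_S$ is at most its median, and likewise to the set on which it is at least its median. For large $W$,
$$P\big(\text{good},\ |Z_S-\operatorname{med}Z_S|>t\big)\le4e^{-c\delta^2W}.$$
In particular, the median is within $Ct$ of the mean, with $C$ absolute. By Proposition 7c), $\mathcal S_\tau$ has a $t$-net of size $(C/t)^{C\tau W}$, and passing to the net costs $Ct+O_P(\sqrt\tau)$. For small $\tau$ a union bound applies. Since $t$ is arbitrary, (14) follows.

Now fix $t,\tau>0$ and take $S=\{|\Pi_\tau(h-h')|>t\}\in\mathcal S_\tau$. By (9) and Lemma 17,
$$P_+[|(1-\Pi_\tau)(h-h')|]=o_P(1).$$
Where $\phi(a)>0$ we have $h=0$. By (13) and Lemmas 16 and 17, $P_+[\phi(a)1_{|h'|>t/2}]=o_P(1)$. Hence $P_+[\phi(a)1_S]=o_P(1)$.

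For small $\tau$, (14) then forces $|S|$ to be small, and by Proposition 7c) so is $P_+[1_S]$. Let $\tau\to0$ and then $t\to0$. ■

We can now prove the main result.

**Proof of Theorem 1** Consider the solution for $\omega^1$ in Lemma 11. Put
$$\Psi^-=q+(1-q)P(\alpha_0>0),\qquad\Psi^+=q+(1-q)P(h(0)\le0),$$
with the convention that $\Psi^+=1$ if $P(0<\alpha_0<1)=0$. We claim that $\Psi^\pm-\Psi(q,\vartheta)\to0$ as $d\to\infty$, uniformly in the range of the theorem. It suffices to check this along subsequences as in Section 5.3.

By Lemmas 11, 16 and 17, $r\alpha_0$ converges in law to $[U]_r$. Hence $\liminf P(\alpha_0>0)\ge P(U>0)$. If $\zeta_*=0$, this lower bound is $1$.

If $\zeta_*>0$, then $\sigma>0$, so $P(0<\alpha_0<1)>0$ for large $d$. By Lemmas 11, 16 and 18 and by (13), a positive multiple of $h(0)$ converges in law to $[U]_r-U$. Hence
$$\limsup P(h(0)\le0)\le P(U\ge0)=P(U>0).$$
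In both cases the claim follows from $\Psi^-\le\Psi^+$ and the continuity in Lemma 8.

Return to the learning problem. After exchanging the labels if necessary, case (S) of Lemma 11 applies at almost every $\mathbf x_0\in X_c$. An example at $\mathbf x_0$ has the minority label with probability $q$, and its coefficient then tends to $1$. An example with the majority label can be a support vector only if $h_n(0)\le0$. So, as $n\to\infty$, the conditional probability of being a support vector has all its limit points in $[\Psi^-,\Psi^+]$.

Around two distinct points, the r
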